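# Singular Sets of the Euler–Lagrange Inclusion in Banach Spaces with Separable Dual

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a Banach space $X$ with separable dual, consider the autonomous problem

$$
(P)\qquad\begin{cases}\text{minimize}& J(x)=\int_0^1L(x(t),\dot x(t))\,dt\\ \text{subject to}& x\in A^p_X,\quad x(0),\ x(1)\text{ prescribed},\end{cases}
$$

where $L$ is $C^1$, bounded on bounded sets, and strictly convex and superlinear in the velocity. The singular set of a solution $z$ consists of the times near which no absolutely continuous $\alpha$ satisfies

$$
(\dot\alpha(t),\alpha(t))\in\partial L(z(t),\dot z(t))\quad\text{a.e.}
$$

This set is known to be empty in finite dimensions. We determine which sets occur in infinite dimensions. They are exactly the closed nowhere dense sets if $X$ is reflexive, and all closed subsets of $[0,1]$ if it is not. If $L$ is also required to be locally uniformly convex in the velocity, they are exactly the closed null sets. On each nonreflexive $X$ we construct a strictly convex example with $L_v=0$ and $L_x$ equal to a nonzero constant almost everywhere along the unique solution.

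2020 MSC: Primary 49K27; Secondary 49N60, 46B10.

Key words: Euler–Lagrange inclusion, partial regularity, singular set, reflexivity, quasi locally Lipschitz.

## 1. Introduction

Necessary conditions for an integral functional are obtained by differentiating it along variations of a minimizer. This step requires a bound on the derivatives of the integrand. When the integrand is $C^1$, the expected conclusion is that some absolutely continuous $\alpha$ with values in $X^*$ satisfies

$$
(\dot\alpha,\alpha)\in\partial L(z,\dot z)=\{(L_x(z,\dot z),L_v(z,\dot z))\}\quad\text{a.e.}\tag{1.1}
$$

Clarke [5] proved the Euler–Lagrange inclusion in $\mathbb R^n$ under Lipschitz hypotheses. Lai [13] treated Banach spaces with separable dual under "pseudo" and "quasi" locally Lipschitz conditions. Both conditions bound difference quotients by integrable functions of $t$ in a tube around the solution. Theorem 3 of [13] states the $C^1$ case without repeating either condition, although its proof depends on them.

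For time-dependent Lagrangians, some such condition is needed even when $X=\mathbb R$, as Ball and Mizel [3] showed. By Tonelli's theorem, a minimizer for a smooth scalar Lagrangian with $L_{vv}>0$ is regular off a closed null set. Every closed null set occurs [3, 8, 10], and the derivative of the minimizer is infinite on it. Gratwick and Preiss [12] and Gratwick [11] obtained dense singularities for time-dependent Lagrangians that are merely continuous.

For autonomous, convex, superlinear $C^1$ Lagrangians on $\mathbb R^n$, no extra condition is needed. Clarke and Vinter [6] proved that solutions are Lipschitz, and (1.1) then follows by compactness. The infinite-dimensional results of [13], and more recently of Maier and Ruscelli [15], assume the required derivative bounds instead.

We ask how much of (1.1) survives without these bounds in the spaces of [13]. These spaces form the natural separable setting: a coercive $C^1$ function yields a $C^1$ bump function, which forces a separable space to have separable dual [9, Chapter II]. For the autonomous Tonelli Lagrangians defined in Section 2, Theorems 1–3 give the following complete list of singular sets.

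| Space $X$, with $X^*$ separable | $L$ strictly convex in $v$ | $L$ locally uniformly convex in $v$ |
|---|---|---|
| finite-dimensional (known [6]) | the empty set | the empty set |
| infinite-dimensional, reflexive | all closed nowhere dense sets | all closed null sets |
| nonreflexive | all closed sets | all closed null sets |

In particular, such a space is reflexive if and only if every solution of every such problem satisfies (1.1) on some interval. On Hilbert space the examples are $C^\infty$, and those in the last column satisfy $cI\le L_{vv}\le CI$ with $c>0$. All the solutions are Lipschitz, so the singularities do not come from infinite speed.

Theorem 4 shows that, for strictly convex $C^1$ Lagrangians, the equation can also fail pointwise. It can fail on a set of measure arbitrarily close to one in each infinite-dimensional $X$, and almost everywhere in each nonreflexive $X$. These examples may have any prescribed modulus of continuity in $x$ that is weaker than Lipschitz.

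Several tools are borrowed. Lemma 1 is the known Lipschitz estimate [6], proved by reparametrization in the spirit of [2]. Locally finite sums built from weak\* null sequences are a standard source of convex examples [4]. Penalizing certain velocities away from the intended minimizer goes back to Manià's example; see [3]. Theorem 3 adapts the calibration and corner-smoothing method of [7, 10].

## 2. Preliminaries and Definitions

Throughout, $X$ is a real Banach space with separable dual. We write $\sigma v$ for the value of $\sigma\in X^*$ at $v$, and $|E|$ for Lebesgue measure. The product of the open balls of radius $\delta$ about $x$ and $v$ is denoted by $N_\delta(x,v)$. For $1\le p\le\infty$, the space $A_X^p$ consists of the indefinite Bochner integrals $x:[0,1]\to X$ with $\dot x\in L^p$.

We call $L:X\times X\to\mathbb R$ a *Tonelli Lagrangian* if

- (T1) $L$ is continuously Fréchet differentiable;
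- (T2) $L(x,\cdot)$ is strictly convex for each $x$;
- (T3) $L$ is bounded on bounded sets, and $L(x,v)/\|v\|\to\infty$ as $\|v\|\to\infty$, uniformly for $x$ in bounded sets.

It has *quadratic growth* if $C^{-1}\|v\|^2-C\le L(x,v)\le C(1+\|v\|^2)$ for some $C>0$. It is *locally uniformly convex* if its excess

$$
\mathcal E_L(x,v,w)=L(x,w)-L(x,v)-L_v(x,v)(w-v)
$$

satisfies $\inf_{\|w-v\|=\delta}\mathcal E_L(x,v,w)>0$ for all $x,v$ and all $\delta>0$.

A *solution* of $(P)$ is a global minimizer. Its *singular set* $\Sigma(z)$ is the complement in $[0,1]$ of the union of all relatively open intervals on which (1.1) holds for some absolutely continuous $\alpha$. This set is closed.

We use four results from Banach space theory.

**(B1)** The space $X$ has an equivalent norm that is locally uniformly rotund and Fréchet differentiable off the origin [9, Chapter II]. Its square is $C^1$ and locally uniformly convex in the above sense. We fix such a norm, taking the usual one on a Hilbert space.

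**(B2)** Each nonempty weakly compact convex set $K\subset X$ has a strongly exposed point $v^*$ [14]. That is, for some $\xi\in X^*$, the conditions $v_n\in K$ and $\xi v_n\to\sup_K\xi$ imply $v_n\to v^*$.

**(B3)** Every infinite-dimensional Banach space contains a normalized basic sequence. A bounded set that is bounded away from $0$ and is not relatively weakly compact contains a basic sequence [1, §§1.4–1.5].

**(B4)** By Sobczyk's theorem, a weak\* null sequence of functionals on a closed subspace of $X$ extends to a weak\* null sequence in $X^*$ [1, §2.5].

Two elementary observations will also be used repeatedly.

**(O1)** Let $\psi_k\to0$ weak\*, $v\in X$ and $\varepsilon>0$. Since $\sup_k\|\psi_k\|<\infty$, there is a neighborhood of $v$ on which $|\psi_k|<\varepsilon$ for all large $k$.

**(O2)** Let $z$ be a solution and $I$ a relatively open interval. Suppose that, for some $\varepsilon,C>0$, we have $\|DL\|\le C$ on $N_\varepsilon(z(t),\dot z(t))$ for almost every $t\in I$. Then $I\cap\Sigma(z)=\emptyset$.

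The hypothesis of (O2) is the quasi locally Lipschitz condition of [13] with a constant bound. To verify (O2), differentiate $J$ in the directions $\varphi(t)u$, where $\varphi$ is a test function on $I$ and $u\in X$. Dominated convergence gives $\int(\varphi L_x+\dot\varphi L_v)\,dt=0$. Hence $L_v(z,\dot z)$ agrees a.e. with a Bochner primitive of $L_x(z,\dot z)$.

## 3. The Lagrange Problem

In the first two lemmas, $L$ is a Tonelli Lagrangian and $z$ solves $(P)$.

**Lemma 1.** *The derivative $\dot z$ is essentially bounded.*

**Proof.** Choose $M\ge1$ such that $G_0=\{\|\dot z\|\le M\}$ has positive measure. Let $C>0$ bound $|L|$ on $z([0,1])\times\{\|v\|\le2M\}$. For sufficiently large $M'>M$, we have $L(z(t),v)\ge5C\|v\|$ whenever $\|v\|>M'$, and the set $B=\{\|\dot z\|>M'\}$ satisfies

$$
m:=\int_B(\|\dot z\|-1)\,dt\le |G_0|/2 .
$$

Take $G\subset G_0$ with $|G|=2m$. Put $w=\|\dot z\|$ on $B$, $w=1/2$ on $G$, and $w=1$ elsewhere. Then $s(t)=\int_0^tw$ is an increasing bijection of $[0,1]$. The curve $y=z\circ s^{-1}$ belongs to $A_X^\infty$ and has the endpoints of $z$. Therefore

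$$
\begin{aligned}
0\le J(y)-J(z)&=\int_{B\cup G}\big[wL(z,\dot z/w)-L(z,\dot z)\big]\,dt\\
&\le-4C\int_B\|\dot z\|\,dt+3Cm\le-C\int_B\|\dot z\|\,dt .
\end{aligned}
$$

Thus $|B|=0$. □

**Lemma 2.** *Let $t_0\in(0,1)$ be a Lebesgue point of $\dot z$. Put $x_0=z(t_0)$, $v_0=\dot z(t_0)$ and*

$$
\Psi(x,v)=L(x,v)-L(x_0,v_0)-L_v(x_0,v_0)(v-v_0).
$$

*Suppose that $DL$ is bounded on $N_{2\delta}(x_0,v_0)$ and that, for some $c>0$ and almost every $t$ near $t_0$,*

$$
\|\dot z(t)-v_0\|>\delta\quad\Longrightarrow\quad\Psi(z(t),\dot z(t))\ge c.\tag{3.1}
$$

*Then $t_0\notin\Sigma(z)$.*

**Proof.** Let $\Lambda=\|\dot z\|_\infty$ and $I=[t_0-r,t_0+r]$. Set

$$
B=\{t\in I:\|\dot z(t)-v_0\|>\delta\},\qquad m=|B|.
$$

Since $t_0$ is a Lebesgue point, $m=o(r)$ as $r\to0$. For the same reason, there are $\varepsilon_r\to0$ such that $G=\{t\in I:\|\dot z(t)-v_0\|\le\varepsilon_r\}$ has measure at least $r$. For small $r$, the sets $B$ and $G$ are disjoint. Put

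$$
w=\frac1{|G|}\int_B(\dot z-v_0)\,dt .
$$

Then $|G|\,\|w\|\le2\Lambda m$, and $w\to0$.

Define $y$ by $y(0)=z(0)$, with $\dot y=v_0$ on $B$, $\dot y=\dot z+w$ on $G$, and $\dot y=\dot z$ elsewhere. We have $y=z$ outside $I$ and $\|y-z\|_\infty\le4\Lambda m$. For small $r$, both $(y,\dot y)$ and $(z,\dot y)$ lie in $N_{2\delta}(x_0,v_0)$ a.e. on $I$.

The integral of $L-\Psi$ depends only on the endpoints. Also, $\Psi$ and $\Psi_v$ are continuous and vanish at $(x_0,v_0)$. Consequently

$$
\begin{aligned}
0\le J(y)-J(z)={}&\int_I[\Psi(y,\dot y)-\Psi(z,\dot y)]+\int_G[\Psi(z,\dot z+w)-\Psi(z,\dot z)]\\
&+\int_B[\Psi(z,v_0)-\Psi(z,\dot z)]\\
\le{}&O(r)m+o(1)m+(o(1)-c)m .
\end{aligned}
$$

Hence $m=0$ for small $r$, and (O2) applies. □

We now prepare the constructions. Call a nonempty closed set $F\subset[0,1]$ *admissible* if either

- $X$ is nonreflexive, or
- $X$ is reflexive and infinite-dimensional, and $F$ is nowhere dense.

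Fix such a set and put $\Omega=(0,1)\setminus F$. In each component of $\Omega$, choose a strictly increasing sequence $(s_i)_{i\in\mathbb Z}$ tending to the two endpoints. Call the pairs of intervals

$$
[s_{i-1},s_{i+1}]\subset(s_{i-2},s_{i+2})
$$

*covering pairs*. If $X$ is nonreflexive, add further pairs, each consisting of a nondegenerate compact interval inside an open subinterval of $(0,1)$. Choose these with summable lengths and so that every open subinterval of $(0,1)$ contains infinitely many of them.

Enumerate all the pairs as $I_k\subset U_k$, $k\ge1$. Then $\sum_k|U_k|<\infty$, and in the reflexive case $\sum_k\mathbf 1_{U_k}\le4$. Every neighborhood of a point of $F$ contains infinitely many $I_k$. In the reflexive case this holds because such a neighborhood contains an endpoint of a component of $\Omega$.

Put $r_n=4^{-n}$. Cover $F$ by finitely many intervals of radius $r_n/6$ centered in $F$, and select an $I_k$ in each. This gives pairwise disjoint finite index sets $S_n$ such that

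$$
\begin{gathered}
\text{for each }t\in F,\text{ some }I_k\text{ with }k\in S_n\text{ lies in }(t-r_n/3,\ t+r_n/3);\\
\text{each }I_k\text{ with }k\in S_n\text{ lies within }r_n/6\text{ of a point of }F.
\end{gathered}\tag{3.2}
$$

**Lemma 3.** *For admissible $F$, there exist $z\in A_X^\infty$, functionals $\sigma,\eta,\psi_k\in X^*$ and a Tonelli Lagrangian $Q$ of quadratic growth with the following properties.*

*(a) $\|\eta\|=1$, $\psi_k\to0$ weak\*, $\sigma z(t)=t$, $\eta z(t)=0$, and $\psi_k\dot z=1$ a.e. on $I_k$.*

*(b) There are numbers $\lambda_k>0$ and smooth functions $a_k\ge\mathbf 1_{I_k}$ such that*

$$
Q(x,v)=Q_0(x,v)+\sum_k\lambda_ka_k(\sigma x)\big[(\sigma v-1)^2+(\psi_kv-1)^2\big],\tag{3.3}
$$

*where $Q_0\ge0$ is strictly convex in $v$.*

*(c) $Q(z,\dot z)=0$ a.e., and $\|Q_x(x,v)\|\le C(1+\|v\|^2)$.*

*(d) For curves in $A_X^1$, the condition $\int_0^1Q_0(x_i,\dot x_i)\to0$ implies $\sigma x_i(t)\to t$ uniformly. If $\int_0^1Q_0(x,\dot x)=0$, then $\dot x=\dot z$ a.e.*

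*If $X$ has an equivalent norm that is $C^\infty$ off the origin, then $Q$ can be chosen $C^\infty$.*

**Proof.** In both cases we take $z(0)=0$.

*The reflexive case.* Take a normalized basic sequence $(u_j)_{j\ge-1}$ with closed span $Y$. Its coordinate functionals are weak\* null on $Y$, so by (B4) they have weak\* null extensions $\phi_j$. Choose $\beta_k\in C_c^\infty(U_k)$ with values in $[0,1]$ and equal to $1$ near $I_k$. Set

$$
\dot z=u_0+\sum_{k\ge1}\beta_ku_k,\qquad\sigma=\phi_0,\qquad\eta=\phi_{-1}/\|\phi_{-1}\|,\qquad\psi_k=\phi_k .
$$

Then $\|\dot z\|\le5$, and (a) holds.

*The nonreflexive case.* Take any $\sigma$ of norm one. The set $\{u:\sigma u=1,\ \|u\|\le2\}$ contains a translate of a ball of the nonreflexive space $\ker\sigma$. By (B3), it contains a basic sequence $(u_j)_{j\ge0}$. Let $Y$ be its closed span, let $\phi_j$ extend its coordinate functionals, and put $\eta=\phi_0/\|\phi_0\|$. The functionals

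$$
y\longmapsto\sigma\Big(\sum_{j\ge n}(\phi_jy)u_j\Big)
$$

are weak\* null on $Y$. Let $\hat\psi_n$ be weak\* null extensions. Then $\hat\psi_nu_j=1$ for $j\ge n$.

Almost every $t$ belongs to only finitely many $U_k$. Partition these points according to the finite set $\{k:t\in U_k\}$, and exhaust each part, up to a null set, by disjoint compact sets. We obtain disjoint compact sets $E_1,E_2,\dots$ covering almost all of $[0,1]$, each meeting only finitely many $U_k$.

Let $n_k$ be the least $j$ for which $E_j$ meets $U_k$. Then $n_k\to\infty$. Define

$$
\dot z=u_j\ \text{ on }E_j,\qquad\psi_k=\hat\psi_{n_k}.
$$

Again (a) holds.

*Construction of $Q$.* In both cases, $\psi_k\dot z=1$ a.e. on a neighborhood of $I_k$. Choose $a_k\ge\mathbf 1_{I_k}$ smooth and compactly supported in that neighborhood.

Let $\mathcal D$ consist of $\sigma$, all the $\phi_j$, and a countable dense subset of $Y^\perp$. For $\tau\in\mathbb R$, let $\mathcal D_\tau$ be the set of $f\in\mathcal D$ for which $f\dot z$ agrees with a $C^\infty$ function at almost all points of $[0,1]$ near $\tau$.

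Each $\mathcal D_\tau$ separates the points of $X$. In the reflexive case, $\mathcal D_\tau=\mathcal D$. In the nonreflexive case, $\mathcal D_\tau$ omits at most the one functional $\phi_j$ for which $\tau\in E_j$. A vector annihilated by $\mathcal D_\tau$ is then a multiple of $u_j$, and it is zero because $\sigma u_j=1$.

For each $f$, the set $\{\tau:f\in\mathcal D_\tau\}$ is open. Taking countable subcovers, we obtain $f_n\in\mathcal D$ and $b_n,c_n\in C_c^\infty(\mathbb R)$, with $b_n\ge0$, such that

- $b_n\cdot(f_n\dot z-c_n)=0$ a.e. on $[0,1]$;
- $\{f_n:b_n(\tau)>0\}$ separates points for every $\tau\in\mathbb R$.

Let $d\ge0$ be a smooth function with zero set $[0,1]$ that equals $1$ outside $[-1,2]$. Let $\nu$ be smooth, convex and nondecreasing, with $\nu=0$ on $[0,\|\dot z\|_\infty+1]$ and $\nu(s)/s^2\to1$ as $s\to\infty$. Put

$$
Q_0(x,v)=(\sigma v-1)^2+d(\sigma x)+\nu(\|v\|)+\sum_n\lambda_n'b_n(\sigma x)\big(f_nv-c_n(\sigma x)\big)^2,
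$$

and define $Q$ by (3.3). Choose $\lambda_n,\lambda'_n>0$ so small that, in each series,

- the $n$th term and its $x$-derivative are bounded by $2^{-n}(1+\|v\|^2)$;
- its derivatives of order at most $n$ are bounded by $2^{-n}$ when $\|v\|\le n$.

Both sums are then $C^\infty$, and the separation property makes $Q_0$ strictly convex in $v$. Thus $Q$ is a Tonelli Lagrangian of quadratic growth satisfying (b) and (c). Using a $C^\infty$ norm in the term $\nu(\|v\|)$ gives the last assertion of the lemma.

For (d), the first term of $Q_0$ gives $\sigma x_i(t)-t-\sigma x_i(0)\to0$ uniformly. The second then gives $\int_0^1d(t+\sigma x_i(0))\,dt\to0$, so $\sigma x_i(0)\to0$. If $\int Q_0(x,\dot x)=0$, it follows that $\sigma x(t)=t$. Hence $b_n(t)f_n(\dot x(t)-\dot z(t))=0$ a.e. for every $n$, and $\dot x=\dot z$ a.e. □

Since $Q\ge0$ vanishes along $z$, we also have $DQ(z,\dot z)=0$ a.e.

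## 4. The Euler–Lagrange Inclusion

We begin with the restrictions on the singular set. Part (i) is the result of [6].

**Theorem 1.** *Let $L$ be a Tonelli Lagrangian and let $z$ solve $(P)$.*

*(i) If $\dim X<\infty$, then $\Sigma(z)=\emptyset$.*

*(ii) If $X$ is reflexive, then $\Sigma(z)$ is nowhere dense.*

*(iii) If $L$ is locally uniformly convex, then $|\Sigma(z)|=0$.*

**Proof.** Part (i) follows from Lemma 1, compactness and (O2).

For (ii), fix an open interval $I\subset(0,1)$. Let $T$ be the set of Lebesgue points of $\dot z$ in $I$, and let $K$ be the closed convex hull of $\dot z(T)$. By Lemma 1, $K$ is weakly compact. Take $v^*$ and $\xi$ as in (B2). Since $\xi$ has the same supremum on $\dot z(T)$ as on $K$, there are $t_n\in T$ with $\dot z(t_n)\to v^*$. We may assume that $t_n\to t^*$.

Choose $\delta>0$ such that $DL$ is bounded on $N_{3\delta}(z(t^*),v^*)$. Then choose $\gamma<\xi v^*$ such that

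$$
v\in K,\quad\xi v>\gamma\quad\Longrightarrow\quad\|v-v^*\|<\delta/2 .
$$

Take $t_0=t_n$ with $n$ large, and use the notation of Lemma 2. Then $\xi v_0>\gamma$, and $DL$ is bounded on $N_{2\delta}(x_0,v_0)$. The weakly compact set $K'=\{v\in K:\xi v\le\gamma\}$ omits $v_0$ and contains every $v\in K$ with $\|v-v_0\|>\delta$.

Suppose that the hypothesis (3.1) fails. Then there are $x_j\to x_0$ and $v_j\in K'$ with $\limsup\Psi(x_j,v_j)\le0$. Passing to a subsequence, we may assume that $v_j\to v\in K'$ weakly. Convexity and the norm continuity of $\Psi_v$ give

$$
\Psi(x_j,v_j)\ge\Psi(x_j,v)+\Psi_v(x_j,v)(v_j-v)\longrightarrow\Psi(x_0,v).
$$

The limit is positive by strict convexity, a contradiction. By Lemma 2, the interval $I$ contains a point outside the closed set $\Sigma(z)$.

For (iii), let $t_0\in(0,1)$ be any Lebesgue point, and choose $\delta$ such that $DL$ is bounded on $N_{2\delta}(x_0,v_0)$. For some $c>0$, we have $\Psi(x_0,\cdot)\ge2c$ on the sphere $\|v-v_0\|=\delta$. For $x$ near $x_0$, it follows that $\Psi(x,\cdot)\ge c$ on this sphere and $\Psi(x,v_0)\le c$. By convexity, $\Psi(x,v)\ge c$ whenever $\|v-v_0\|\ge\delta$. Thus Lemma 2 applies at almost every point. □

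The next two theorems show that there are no further restrictions. The empty set is realized by $L=\|v\|^2$ and an affine curve. In each construction the endpoints in $(P)$ are those of $z$, and the conclusion holds for every $1\le p\le\infty$.

Fix $\zeta\in C_c^\infty((1/2,3/2))$ with $0\le\zeta\le1$ and $\zeta=1$ on $[3/4,5/4]$.

**Theorem 2.** *Let $\dim X=\infty$, and let $F\subset[0,1]$ be nonempty and closed. If $X$ is reflexive, assume that $F$ is nowhere dense. Then there is a Tonelli Lagrangian $L$ of quadratic growth for which $(P)$ has a unique solution $z$, and $\Sigma(z)=F$. If $X$ has an equivalent norm that is $C^\infty$ off the origin, $L$ can be chosen $C^\infty$.*

**Proof.** Take the objects of Lemma 3. Put $S=\bigcup_nS_n$ and $Z(s,w)=s\zeta(s)\zeta(w)$. Let $M$ bound the operator norm of the Hessian of $Z$.

For $k\in S$, in increasing order, choose a smooth function $\pi_k$ supported in $I_k$ and a finite set $\Pi_k\subset I_k$ such that

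- $|\pi_k|\le\min(2^{-k},\lambda_k/M)$;
- $\pi_k$ vanishes on all the earlier sets $\Pi_j$;
- the variation of $\sum_{j\le k}\pi_j$ over $\Pi_k$ exceeds $k$.

Here $\pi_j=0$ for $j\notin S$. A sufficiently rapidly oscillating $\pi_k$ meets these conditions. The sum $\pi=\sum_k\pi_k$ is continuous. By (3.2), it is a locally finite sum off $F$ and has infinite variation in every neighborhood of each point of $F$.

Define

$$
L(x,v)=Q(x,v)+\sum_k\pi_k(\sigma x)Z(\sigma v,\psi_kv).
$$

The added sum is bounded. It is also locally finite by (O1), and hence $C^\infty$. Write

$$
T_k(\tau,s,w)=\lambda_ka_k(\tau)\big[(s-1)^2+(w-1)^2\big]+\pi_k(\tau)\big[Z(s,w)-s\big].
$$

By the bound on $\pi_k$, this function is convex in $(s,w)$. Its value and gradient in these variables vanish at $(1,1)$, so it is nonnegative. We have

$$
L(x,v)=Q_0(x,v)+\sum_kT_k(\sigma x,\sigma v,\psi_kv)+\pi(\sigma x)\,\sigma v .
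$$

Thus $L$ is a Tonelli Lagrangian of quadratic growth. Along any competitor, the last term integrates to $\int_0^1\pi$. All the other terms vanish a.e. along $z$. Hence

$$
J(x)-J(z)\ge\int_0^1Q_0(x,\dot x)\,dt,
$$

and $z$ is the unique solution by Lemma 3(d).

Finally, for almost every $t$,

$$
L_v(z,\dot z)=\pi(t)\sigma,\qquad L_x(z,\dot z)=\sum_k\pi_k'(t)\sigma .
$$

Off $F$, the inclusion holds locally with $\alpha=\pi\sigma$. Near a point of $F$, any continuous $\alpha$ in (1.1) would equal $\pi\sigma$, which is not absolutely continuous there. □

**Theorem 3.** *Let $\dim X=\infty$, and let $F\subset[0,1]$ be a nonempty closed null set. There is a locally uniformly convex Tonelli Lagrangian $L$ of quadratic growth for which $(P)$ has a unique solution $z$, and $\Sigma(z)=F$. If $X$ is a Hilbert space, $L$ can be chosen $C^\infty$, with $cI\le L_{vv}\le CI$ everywhere for some $c,C>0$.*

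**Proof.** Put $\varepsilon=1/200$. Take a normalized basic sequence $(u_j)_{j\ge0}$ and weak\* null extensions $\phi_j$ of its coordinate functionals.

*Step 1: the curve.* We shall choose bounded open sets $V_n\subset\mathbb R$ with

$$
V_1\supset[0,1],\qquad\overline{V_{n+1}}\subset V_n,\qquad\bigcap_nV_n=F .
$$

The compact sets $K_n=\overline{V_n}\setminus V_{n+1}$ then cover $[0,1]\setminus F$. We also choose $\beta_n\in C_c^\infty(\mathbb R\setminus F)$ with values in $[0,1]$ and equal to $1$ on $K_n$. Write

$$
y_n(t)=\int_{-\infty}^t\beta_n,\qquad m_n=\int_{\mathbb R}\beta_n .
$$

The function $y_n$ is nondecreasing, and strictly increasing near $K_n$. Hence $y_n(K_n)$ and $y_n(\{\beta_n=0\})$ are disjoint compact subsets of $[0,m_n]$, and the second contains $0$ and $m_n$. Choose $g_n,\vartheta_n\in C_c^\infty(\mathbb R)$ with values in $[0,1]$ and disjoint supports, equal to $1$ on the first and second set respectively. We may take $\operatorname{supp}g_n\subset(0,m_n)$. Put

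$$
\hat g_n(s)=\int_0^sg_n\in[0,m_n],\qquad\theta_n(x)=\prod_{j=1}^{n-2}\vartheta_j(\phi_jx),
$$

so that $\theta_1=\theta_2=1$. We require

$$
\begin{gathered}
\operatorname{supp}\beta_n\cap\operatorname{supp}\beta_j=\emptyset\quad(j\le n-2),\\
m_n\big(1+\sup\|D\theta_n\|\big)\le\varepsilon2^{-n}\quad(n\ge3).
\end{gathered}\tag{4.1}
$$

To arrange this, start with $V_1$ and $V_2$. Once $V_{n+1}$ is known, choose $\beta_n,g_n,\vartheta_n$, with $\beta_n$ supported sufficiently close to $K_n$. This determines $\theta_{n+2}$. Next choose $V_{n+2}$ within distance $1/n$ of $F$, with closure disjoint from the supports of $\beta_1,\dots,\beta_n$. Since $F$ is null, its closure can have measure small enough to allow (4.1) at index $n+2$.

Set $z(t)=tu_0+\sum_ny_n(t)u_n$. Then $\dot z=u_0+\sum_n\beta_nu_n$ has norm at most $3$ and is continuous off $F$. By (4.1),

$$
\beta_n(t)>0\quad\Longrightarrow\quad\theta_n(z(t))=1.\tag{4.2}
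$$

*Step 2: a calibration.* Define

$$
\begin{aligned}
\Phi(x)&=\sum_n\theta_n(x)\hat g_n(\phi_nx),&W(x)&=u_0+\sum_n\theta_n(x)\beta_n(\phi_0x)u_n,\\
\Theta_1(x)&=\sum_n\theta_n(x)g_n(\phi_nx)\phi_n,&\Theta_2(x)&=\sum_n\hat g_n(\phi_nx)D\theta_n(x),
\end{aligned}
$$

and put $\Theta=\Theta_1+\Theta_2$. Then $\|W\|\le3$ and $\|\Theta_2\|\le\varepsilon$.

Let $O$ be the set of $x$ for which $\phi_jx\in\operatorname{supp}g_j$ for some $j$. Near such a point, $\theta_n=0$ for all $n\ge j+2$. Therefore $W$ and $\Theta$ are $C^\infty$ near each point of $O$. Also, at every point of $X$, at most two terms of $\Theta_1$ are nonzero.

The derivatives of the partial sums of $\Phi$ are thus uniformly bounded and converge pointwise to $\Theta$. Dominated convergence gives

$$
\int_0^1\Theta(x)\dot x\,dt=\Phi(x(1))-\Phi(x(0))\qquad(x\in A_X^1).\tag{4.3}
$$

If $x\notin O$, any fixed finite number of terms of $\Theta_1$ vanish near $x$. Together with (O1), this yields

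$$
\Theta_1(x')v'\to0\quad\text{as }(x',v')\to(x,v)\qquad(x\notin O,\ v\in X).\tag{4.4}
$$

*Step 3: the Lagrangian.* Let $\rho$ be smooth and convex, with $\rho(s)=|s|$ for $|s|\ge1/4$. The function $\mathcal M(a,b)=\frac12(a+b+\rho(a-b))$ is convex and lies between $\max(a,b)$ and $\max(a,b)+1/8$. Its partial derivatives are nonnegative and have sum $1$. Put

$$
L_1=\tfrac12+3\varepsilon\|v\|^2,\qquad L_2=\Theta(x)v+\varepsilon\|v-W(x)\|^2,\qquad L=\mathcal M(L_1,L_2).
$$

Near points with $x\in O$, the function $L$ is as smooth as $\|\cdot\|^2$. The bounds on $W$ and $\Theta_2$ give

$$
L_2-L_1\le\Theta_1(x)v+19\varepsilon-\tfrac12 .
$$

By (4.4), $L=L_1$ near every point with $x\notin O$. Hence $L$ is $C^1$ everywhere, and $C^\infty$ in the Hilbert case. It has quadratic growth. It is locally uniformly convex by (B1), because $\mathcal E_L\ge\min(\mathcal E_{L_1},\mathcal E_{L_2})$.

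In the Hilbert case, $L_{vv}$ is a convex combination of $6\varepsilon I$ and $2\varepsilon I$, plus the nonnegative operator

$$
\tfrac12\rho''(L_1-L_2)\,\nabla_v(L_1-L_2)\otimes\nabla_v(L_1-L_2).
$$

Since $L_1-L_2=2\varepsilon\|v\|^2+O(1+\|v\|)$ uniformly in $x$, this operator vanishes outside a fixed ball of velocities and is uniformly bounded.

*Step 4: minimality.* By (4.2), $W(z)=\dot z$. Each $t\in[0,1]\setminus F$ lies in some $K_n$. The $n$th term of $\Theta_1(z(t))\dot z(t)$ then equals $1$, and the others are nonnegative. Thus

$$
L_2(z,\dot z)=\Theta(z)\dot z\ge1-3\varepsilon,\qquad L_1(z,\dot z)\le\tfrac12+27\varepsilon .\tag{4.5}
$$

It follows that $L(z,\dot z)=\Theta(z)\dot z$ and $L_v(z,\dot z)=\Theta(z)$ off $F$. Since $|F|=0$, equation (4.3) gives

$$
J(x)-J(z)\ge\varepsilon\int_0^1\|\dot x-W(x)\|^2\,dt
$$

for every competitor. If $J(x)=J(z)$, then $\dot x=W(x)$ a.e., so $\phi_0x(t)=t$. The function $\theta_n$ involves only earlier coordinates, so induction gives $\phi_nx=\phi_nz$ for all $n$. Hence $W(x)=W(z)$ and $x=z$.

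*Step 5: the singular set.* Continuity of $\dot z$ off $F$ and (O2) give $\Sigma(z)\subset F$. Let $t_0\in F$. All the $\beta_n$ vanish at $t_0$, so $z(t_0)\notin O$. Suppose that a continuous $\alpha$ equals $\Theta(z)$ a.e. near $t_0$. Then (4.4) gives $\|\alpha(t_0)\|\le\varepsilon$, whereas (4.5) gives $\|\alpha(t_0)\|\ge(1-3\varepsilon)/3$. This contradiction shows that $t_0\in\Sigma(z)$. □

In Theorems 2 and 3, the momentum $L_v(z,\dot z)$ is not absolutely continuous. In the last theorem it is constant, and the equation itself is false.

**Theorem 4.** *Let $\dim X=\infty$, and let $F\subset[0,1]$ be closed, with $0,1\in F$. If $X$ is reflexive, assume that $F$ is nowhere dense. Let $\mu:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\mu(s)/s\to\infty$ as $s\downarrow0$. Then there is a Tonelli Lagrangian $L$ of quadratic growth satisfying*

$$
|L(x,v)-L(x',v)|\le C(1+\|v\|^2)\,\mu(\|x-x'\|)\tag{4.6}
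$$

*for which $(P)$ has a unique solution $z$, and*

$$
L_v(z,\dot z)=0,\qquad L_x(z,\dot z)=\mathbf 1_F(t)\,\eta\quad\text{a.e.}\tag{4.7}
$$

*for some nonzero $\eta\in X^*$. The curve $z$ also minimizes $J$ when the endpoints are left free.*

**Proof.** Take the objects of Lemma 3, and abbreviate $\tau=\sigma x$ and $h=\eta x$. We first add a force that acts along $z$ exactly on $F$. We then add penalties, all with zero derivative along $z$, that prevent a competitor from profiting from this force.

*Step 1: the force.* The covering pairs provide smooth functions $\gamma_k$ with

$$
0\le\gamma_k\le\mathbf 1_{I_k},\qquad\sum_k\gamma_k=\mathbf 1_\Omega ,
$$

the sum being locally finite in $\Omega$. We take $\gamma_k=0$ for all other pairs. Let $\kappa\in C_c^\infty((-2,2))$ have values in $[0,1]$ and equal $1$ on $[-1,1]$. Choose $\varepsilon_k\in(0,1]$ such that

$$
\varepsilon_k(32+\|\zeta''\|_\infty)\le\lambda_k,\qquad\varepsilon_k\|\gamma_k'\|_\infty\le2^{-k},
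$$

and put

$$
R(x,v)=h\Big[\kappa(h)-\sum_k\gamma_k(\tau)\kappa(h/\varepsilon_k)\zeta(\psi_kv)\Big].
$$

By (O1), $R$ is $C^\infty$. Moreover, $|R|\le\min(|h|,2)$ and $R_x$ is bounded. The second derivative of the $k$th term with respect to $\psi_kv$ has absolute value at most $2\lambda_ka_k(\tau)$. By (3.3), $Q+R$ is therefore strictly convex in $v$.

For $\tau\in\Omega$, let $e(\tau)=\min\{\varepsilon_k:\gamma_k(\tau)>0\}$. This function has a positive lower bound on each compact subset of $\Omega$. Since $0\le1-\zeta(w)\le16(w-1)^2$,

$$
\tau\in\Omega,\ |h|\le e(\tau)\quad\Longrightarrow\quad|R|=|h|\sum_k\gamma_k(\tau)\big(1-\zeta(\psi_kv)\big)\le\tfrac12Q .\tag{4.8}
$$

*Step 2: the penalties.* Let $\chi$ be smooth, convex and Lipschitz, with $\chi=0$ on $(-\infty,1/2]$ and $\chi(3/4)=1$. Put

$$
l_n=\min_{k\in S_n}|I_k|\le r_n/3,\qquad\chi_n(v)=\frac4{l_n}\sum_{k\in S_n}\chi(\psi_kv).
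$$

Choose $B_n\ge1$ with $\chi_n(v)\le B_n(1+\|v\|)$. Now choose a strictly decreasing sequence $H_n\to0$ so small that

- (H1) $e(\tau)\ge H_n$ whenever $\tau\in[0,1]$ and $\operatorname{dist}(\tau,F)\ge r_n/3$;
- (H2) $\int_0^1Q(x,\dot x)\le4H_n$ implies $\sup_s|\sigma x(s)-s|\le l_n/4$;
- (H3) $H_n\le l_n\lambda_k/128$ for all $k\in S_n$;
- (H4) $B_nH_n\le2^{-n}$, and $\mu(s)\ge2^{n+2}B_ns$ for $0<s\le H_n$.

Condition (H2) can be met by Lemma 3(d).

For $n\ge1$, take a smooth function $G_n$ with $G_n(0)=0$, $0\le G_n\le2H_n$, $|G_n'|\le4$, and

$$
G_n(h)\ge\min(|h|,H_n)\quad\text{when }|h|\ge H_{n+1}/2 .
$$

A sufficiently fine mollification of $\min\{(4|h|-H_{n+1})_+,\,2H_n\}$ has these properties. Let $G_0\ge0$ be smooth, with $G_0(0)=0$ and $G_0(h)=2$ for $|h|\ge H_1$. Finally, put

$$
\omega(s)=\sum_{n\ge1}8r_n\Big(\sqrt{s^2+H_{n+1}^2}-H_{n+1}\Big).
$$

This function is $C^1$, convex and Lipschitz. It vanishes at $0$, and

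$$
\omega(s)\ge\sum_{n\ge1}8r_n(|s|-H_{n+1})_+ .\tag{4.9}
$$

Define

$$
L(x,v)=Q(x,v)+R(x,v)+G_0(h)+\sum_{n\ge1}G_n(h)\chi_n(v)+\omega(\eta v).
$$

The sum over $n$ is locally finite by (O1), convex in $v$, and at most $2(1+\|v\|)$ by (H4). Hence $L$ is a Tonelli Lagrangian of quadratic growth. Condition (H4) also gives

$$
|G_n(h)-G_n(h')|\le4\min(|h-h'|,H_n)\le2^{-n}B_n^{-1}\mu(|h-h'|).
$$

The remaining terms change by at most $C(1+\|v\|^2)\min(\|x-x'\|,1)$ when $x$ is replaced by $x'$. Since $\min(s,1)\le C\mu(s)$, this proves (4.6).

Every term of $L$ except $R$ is nonnegative and vanishes along $z$, so its derivative vanishes there. Along $z$ we have $h=0$, and the bracket defining $R$ equals $1-\mathbf 1_\Omega(t)$ a.e. This proves (4.7) and shows that $J(z)=0$.

*Step 3: minimality.* Let $x\in A_X^1$ satisfy $J(x)<\infty$, with arbitrary endpoints. Evaluate all functions along $(x,\dot x)$, and put

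$$
\mathcal N=\{t:\tfrac12Q+R+G_0<0\},\qquad\Gamma=\int_0^1\Big(\tfrac14Q+\sum_{n\ge1}G_n\chi_n\Big)dt .
$$

Since $R\ge-|h|$,

$$
J(x)\ge\tfrac14\int_0^1Q\,dt+\Gamma+\int_0^1\omega(\dot h)\,dt-\int_{\mathcal N}|h|\,dt .\tag{4.10}
$$

On $\mathcal N$ we have $0<|h|<H_1$. Thus $\mathcal N$ is the disjoint union of the sets

$$
\mathcal N_n=\{t\in\mathcal N:H_{n+1}<|h(t)|\le H_n\}.
$$

We claim that, for $t\in\mathcal N_n$,

$$
|h(t)|\le\Gamma+4\Delta_n(t),\qquad\text{where}\quad\Delta_n(t)=\int_{[0,1]\cap[t-r_n,t+r_n]}(|\dot h|-H_{n+1})_+\,ds .\tag{4.11}
$$

Suppose otherwise, and write $H=|h(t)|$. Then $\Gamma<H\le H_n$ and $\Delta_n(t)<H/4$. By (H2),

$$
|\tau(s)-s|\le l_n/4\qquad(0\le s\le1).\tag{4.12}
$$

Since $t\in\mathcal N$, conditions (4.8) and (H1) show that $\tau(t)$ is either outside $[0,1]$ or within $r_n/3$ of $F$. In either case, (4.12) and $0,1\in F$ give $\operatorname{dist}(t,F)\le2r_n/3$. By (3.2), some $I_k$ with $k\in S_n$ lies in $[t-r_n,t+r_n]$.

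For $s\in I_k$,

$$
|h(s)-h(t)|\le\Delta_n(t)+r_nH_{n+1}<H/2,
$$

and hence $G_n(h(s))\ge H/2$. If $s$ belongs to the middle half of $I_k$, then $\tau(s)\in I_k$ by (4.12). At almost every such $s$, one of the following holds.

- If $\psi_k\dot x(s)\le3/4$, then $\frac14Q\ge\lambda_k/64\ge2H/l_n$ by (3.3) and (H3).
- If $\psi_k\dot x(s)>3/4$, then $G_n\chi_n\ge(H/2)(4/l_n)=2H/l_n$.

The middle half has length at least $l_n/2$, so $\Gamma\ge H$. This contradiction proves (4.11).

Integrate (4.11) over $\mathcal N_n$ and sum over $n$. Fubini's theorem and (4.9) give

$$
\int_{\mathcal N}|h|\,dt\le\Gamma+\sum_{n\ge1}8r_n\int_0^1(|\dot h|-H_{n+1})_+\,dt\le\Gamma+\int_0^1\omega(\dot h)\,dt .
$$

By (4.10), $J(x)\ge\frac14\int_0^1Q(x,\dot x)\,dt\ge0=J(z)$. By Lemma 3(d), $J(x)=0$ forces $\dot x=\dot z$ a.e. This proves minimality, and uniqueness when the endpoints are prescribed. □

The failure in (4.7) persists if $\alpha$ is allowed to be any measurable function and $\dot\alpha$ is read as an approximate derivative. Indeed, if the inclusion held on a subset of $F$ of positive measure, then $\alpha$ would vanish on that subset. Its approximate derivative would then be $0$, rather than $\eta$, at almost every point of the subset.

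The Lagrangian in Theorem 4 is only asserted to be $C^1$. We do not know whether this pointwise failure can occur for a $C^\infty$ Tonelli Lagrangian.

**Example.** Let $X=\ell^2$, and let $F$ be a Cantor set of measure $0.99$ containing $0$ and $1$. Theorem 2 gives an autonomous, strictly convex $C^\infty$ problem whose unique solution has singular set $F$. Theorem 4, with $\mu(s)=s\log(e/s)$ near $0$, gives a $C^1$ problem that is log-Lipschitz in $x$ and whose Euler–Lagrange equation is false almost everywhere on $F$. By Theorem 1, the number $0.99$ cannot be replaced by $1$.

Now let $X$ be the James space, which has separable dual and codimension one in its bidual [1, §3.4]. Both constructions apply with $F=[0,1]$. The second gives a Tonelli Lagrangian whose unique solution is Lipschitz and satisfies the Euler–Lagrange equation almost nowhere.
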